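\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\BCP}{\mathrm{BCP}}
\newcommand{\Be}{\mathrm{Beta}}

\title{From One Arm to Many:\\ Finite-Sample Calibration of Dirichlet Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet Sampling (DS) measures uncertainty about an arm by randomly re-weighting its rewards together with a bonus. For one arm, the resulting boundary crossing probability was recently shown to be a valid $p$-value. We study arbitrarily many arms. Our main result is an explicit $p$-value, valid at every sample size, for \emph{any convex hypothesis} on the means of independent nonnegative variables. It is the weighted volume fraction of the shadow cast by the hypothesis when a light is placed at the data. We prove that it is never larger than the crossing probability of a sum of DS indices computed after deleting one observation. Hence DS is calibrated for every linear combination of arms, at the price of a single observation in total. The new test also has the sharp Gaussian limit, both in heteroskedastic linear models and for a growing number of arms with only two rewards each, where the DS bonuses overwhelm the noise. Finally, we obtain a polynomial regret bound on a combinatorial problem where standard Thompson Sampling is exponential in the dimension.
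\end{abstract}

\section{Introduction}

In a stochastic bandit, arm $k$ returns independent rewards with unknown mean $\mu_k$. A randomized strategy replaces $\mu_k$ by a random index $\widetilde\mu_k$ built from the data. The Dirichlet Sampling strategies of \citet{baudry}, which extend \citet{riou}, use a Dirichlet-weighted average of the rewards and of a bonus. Their analysis rests on the \emph{boundary crossing probability} (BCP), the conditional probability that the index reaches a threshold. A good arm is starved when its BCP is small, and Condition (C2) of \citet{baudry} requires this to be rare.

The ideal form of this requirement is \emph{calibration}: with the threshold at the true value,
\begin{equation}\label{eq:calib}
\bP(\BCP\le\alpha)\le\alpha\qquad\text{for all }\alpha\in(0,1),
\end{equation}
at every sample size and without a parametric model. Decisions usually involve several arms. A duel concerns a difference of means, and a policy applied to $K$ sites has a sum of $K$ means as its value. We ask for \eqref{eq:calib} in these settings.

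\paragraph{Overview of existing results}
For one arm with a known upper bound, \eqref{eq:calib} is the conjecture of \citet{gaffke}, also studied by \citet{lmt} and proved by \citet{vt}. \citet{ming} showed that the corresponding interval is asymptotically efficient. For the duel of two Bernoulli arms, the BCP is the $p$-value of Fisher's exact test \citep{altham}, and \citet{fay} conjectured validity for other comparisons of two binomials.

For sums of general Dirichlet averages, \citet{perrault} proved a Chernoff bound. It controls the BCP from above, whereas \eqref{eq:calib} needs control from below. Valid tests for a sum of means can be built by maximizing a $p$-value over the unknown individual means \citep{spertus}. Other routes are concentration inequalities \citep{gossner} and Berry--Esseen corrections \citep{romano}, which use bounds on both sides of the rewards.

\paragraph{Motivations}
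\citet{baudry} close by asking for a tighter analysis of the BCP and for sharper bonuses, and they point to indices built from the histories of several arms. With $K$ arms these questions meet two obstacles. First, fixing the sum of the means leaves $K-1$ nuisance parameters. Second, the $K$ bonuses add up linearly, while the noise grows like $\sqrt K$. We overcome both by \emph{integrating} over the nuisance parameters, in a way that preserves finite-sample validity.

\paragraph{Outline}
Section~\ref{sec:def} defines the shadow test. Section~\ref{sec:analysis} establishes its validity for all convex hypotheses (Theorem~\ref{th:shadow}) and compares it with the BCP. This gives the calibration of DS on any number of arms (Theorem~\ref{th:ds}). Theorem~\ref{th:gauss} shows that the shadow test loses nothing asymptotically against the usual Gaussian approximation. Section~\ref{sec:app} gives a regret bound. Our calibration result for DS deletes one reward; we do not settle whether \eqref{eq:calib} holds for every $K$ without this deletion.

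\section{Dirichlet Sampling and the Shadow Test}\label{sec:def}

\paragraph{Background}
Arm $k\in\{1,\dots,K\}$ has rewards $X_{k,1},\dots,X_{k,n_k}$ and a bonus $B_k$. The sample sizes $n_k\ge1$ and the bonuses are deterministic. We write $\cX$ for the data and $N=\sum_kn_k$. The DS index is
\[
\widetilde\mu_k=w_{k,0}B_k+\sum_{i=1}^{n_k}w_{k,i}X_{k,i},
\]
where the vectors $w_k$ are independent and uniform on their simplices. An arm without data has index $B_k$. For a threshold $\mu$, define
\[
\BCP(\cX,\mu)=\bP_w\Big(\sum_k\widetilde\mu_k\ge\mu\Big),\qquad
\BCP^-(\cX,\mu)=\max_{k,i}\BCP(\cX\setminus X_{k,i},\mu).
\]
Thus $\BCP^-$ deletes one reward from the whole data set, not one per arm. Linear combinations are covered by replacing $X_{k,i}$ with $c_kX_{k,i}$. When $c_k<0$, the bonus comes from a lower bound on the rewards.

We work with the \emph{shortfalls} $y_{k,i}=(B_k-X_{k,i})_+$ and the threshold $t=\sum_kB_k-\mu$, assumed positive.

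\paragraph{The shadow of a hypothesis}
Let $M\subset[0,\infty)^N$ be a compact convex set containing a point with positive coordinates. Let $d$ be its dimension and $dm$ the Lebesgue measure on its affine hull, a point mass if $d=0$. Inequalities between vectors are coordinatewise. For data $y\in[0,\infty)^N$, $m\in M$ and $u<1$, put
\[
x=(1-u)m+uy .
\]
If a light is placed at $y$, the points with $u>0$ lie between the light and $M$, and those with $u<0$ lie in its shadow. We weight each point by the product of all but one of its coordinates:
\[
F_i(u;y)=(1-u)^d\int_M\ind(x>0)\prod_{j\ne i}x_j\,dm,\qquad
I_i^-=\int_{-\infty}^0F_i\,du,\qquad I_i^+=\int_0^1F_i\,du .
\]
The \emph{shadow $p$-value} is
\begin{equation}\label{eq:shadow}
p_M(y)=\max_{1\le i\le N}\frac{I_i^-}{I_i^-+I_i^+}.
\end{equation}
Here $0<I_i^+<\infty$, and a ratio with infinite numerator is read as $1$.

For $N=1$ and $M=\{m\}$, this is Markov's bound $\min(1,m/y)$. For binary data and $M=\{(m,\dots,m)\}$ with $0<m<1$, it is the exact binomial tail. Omitting a coordinate is necessary: otherwise the first example would give the invalid $\min(1,m/y)^2$.

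\paragraph{The test for $K$ arms}
We take
\[
M_t=\Big\{m:\ m_{k,i}=m_k\ge0\text{ for all }k,i,\quad\sum_km_k=t\Big\},
\qquad p(\cX,\mu)=p_{M_t}(y).
\]

\section{Calibration Analysis and Technical Results}\label{sec:analysis}

We first state the general result. We then give the tools that connect it to DS, and finally derive guarantees in several settings.

\begin{theorem}[Validity for every convex hypothesis]\label{th:shadow}
Let $Y_1,\dots,Y_N$ be independent nonnegative variables with $\bE Y\le m^\star$ for some $m^\star\in M$. Then
\[
\bP\big(p_M(Y)\le\alpha\big)\le\alpha\qquad\text{for all }\alpha\in(0,1).
\]
\end{theorem}

The variables may have different laws and infinite variances, and the dimension of $M$ is unrestricted. The proof, in Appendix~\ref{app:shadow}, bounds the indicator of rejection by $\alpha$ plus terms of nonpositive expectation. The products it uses are those of universal portfolios and testing by betting \citep{cover,wsr}. Their two integrals play the role of the two branches of the solution to Stein's equation for a half-line \citep{stein}.

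\subsection{Technical tools: boundary crossing probability of a sum of indices}

Let $y_k^{\max}=\max_iy_{k,i}$ and $z_k(\lambda)=\max(0,-\lambda y_k^{\max})$. For $\lambda\in\R$, define
\[
P_k(\lambda)=\int_{z_k(\lambda)}^\infty\frac{e^{-z}}{n_k!}\prod_{j}(z+\lambda y_{k,j})\,dz,\qquad
P_{k,i}(\lambda)=\int_{z_k(\lambda)}^\infty\frac{e^{-z}}{(n_k-1)!}\prod_{j\ne i}(z+\lambda y_{k,j})\,dz,
\]
with $P_k=1$ for an arm without data. On each half-line, these functions are a polynomial times an exponential. Set
\[
Q(\lambda)=e^{-\lambda t}\prod_kP_k(\lambda),\qquad
Q_{k,i}(\lambda)=e^{-\lambda t}P_{k,i}(\lambda)\prod_{l\ne k}P_l(\lambda).
\]

\begin{lemma}[One-dimensional form of the test]\label{lem:form}
We have
\[
p(\cX,\mu)=\max_{k,i}\frac{\int_{-\infty}^0Q_{k,i}}{\int_\R Q_{k,i}},
\]
and within each arm the maximum is attained at the largest shortfall.
\end{lemma}

The test therefore needs $K$ ratios of one-dimensional integrals and no optimization. It is nonincreasing in $\mu$, so it inverts to an upper confidence bound.

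\begin{lemma}[Lower bound for the BCP]\label{lem:bcp}
For all data sets, including those with empty arms,
\[
\BCP(\cX,\mu)\ge\frac{\int_{-\infty}^0Q}{\int_\R Q}.
\]
\end{lemma}

This bound has no prefactor depending on $K$ or on the sample sizes. Both lemmas are proved in Appendix~\ref{app:tools}.

\subsection{Theoretical guarantees}

\paragraph{Any number of arms}
Combining these results gives calibration.

\begin{theorem}[Calibration of Dirichlet Sampling]\label{th:ds}
For all data, $p(\cX,\mu)\le\BCP^-(\cX,\mu)$. If the rewards are independent, $\bE\min(X_{k,i},B_k)\ge\mu_k$ for all $k,i$, and $\mu\le\sum_k\mu_k$, then for all $\alpha\in(0,1)$,
\[
\bP\big(\BCP^-(\cX,\mu)\le\alpha\big)\le\bP\big(p(\cX,\mu)\le\alpha\big)\le\alpha .
\]
\end{theorem}

\begin{proof}
Let $P_k'$ be the function $P_k$ computed without $X_{k,i}$. Then $P_{k,i}=P_k'$ for $\lambda\ge0$ and $P_{k,i}\le P_k'$ for $\lambda<0$. By Lemma~\ref{lem:bcp}, the ratio indexed by $(k,i)$ in Lemma~\ref{lem:form} is at most $\BCP(\cX\setminus X_{k,i},\mu)$. The vector of expected shortfalls lies below a point of $M_t$, so Theorem~\ref{th:shadow} applies.
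\end{proof}

If $B_k$ bounds the rewards, the theorem concerns the true means. If the bound is misspecified or the rewards are unbounded, the level is unchanged and the target moves by the expected excess above $B_k$.

\paragraph{Bernoulli duels}
Consider two Bernoulli arms with $s_k$ successes and $f_k$ failures. In what follows, all Beta variables are independent.

\begin{corollary}\label{cor:fisher}
A valid $p$-value for the hypothesis $\mu_1\ge\mu_2$ is $1$ if $f_1s_2=0$, and otherwise the larger of
\[
\bP\big(\Be(s_1+1,f_1)>\Be(s_2+1,f_2+1)\big),\qquad
\bP\big(\Be(s_1+1,f_1+1)>\Be(s_2,f_2+1)\big).
\]
\end{corollary}

This is the Thompson Sampling probability under uniform priors after one deletion. Fisher's $p$-value, $\bP(\Be(s_1+1,f_1)>\Be(s_2,f_2+1))$, makes both deletions and is strictly larger when $f_1s_2>0$. The improvement is in closed form, whereas that of \citet{boschloo} maximizes over a nuisance parameter.

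\paragraph{Sharpness}
The next result is deterministic. Let $\Phi$ be the standard normal distribution function, and let $\bar y_k$ and $\hat\sigma_k^2$ be the mean and the unbiased sample variance of the shortfalls of arm $k$.

\begin{theorem}[Gaussian limit]\label{th:gauss}
Consider a sequence of data sets and fix $\tau\in\R$.
\begin{enumerate}
\item[(a)] Suppose all $n_k\ge2$, with $K$ arbitrary, and let $\hat s^2=\sum_k\hat\sigma_k^2/n_k>0$. Assume
\[
\max_k\frac{y_k^{\max}}{n_k\hat s}\to0,\qquad
\sum_k\Big(\frac{\Lambda\bar y_k}{n_k\hat s}\Big)^{n_k+1}\to0\quad\text{for every }\Lambda>0 .
\]
Then $p_{M_t}(y)\to\Phi(\tau)$ for $t=\sum_k\bar y_k+\tau\hat s$.
\item[(b)] Let $V\subset\R^N$ be a subspace of bounded dimension containing $(1,\dots,1)$. Let $\Pi$ be its orthogonal projector, $\hat y=\Pi y$ and $e=y-\hat y\ne0$. Assume
\[
\max_i\Pi_{ii}\to0,\qquad \max_i\frac{|\hat y_i|+|e_i|}{\|e\|}\to0 .
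\]
Then $p_M(y)\to\Phi(\tau)$ for $M=\{m\in V:m\ge0,\ \sum_im_i=t\}$ and $t=\sum_iy_i+\tau\|e\|$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:fisher} and Theorem~\ref{th:gauss} are proved in Appendix~\ref{app:gauss}.

To interpret (a), take $n\ge2$ i.i.d.\ rewards in $[0,1]$ per arm, with $B_k=1$ and variances bounded away from zero. Let $N=nK\to\infty$ in any manner. By Chebyshev's inequality, $\hat s^2$ is equivalent in probability to the variance of the sum of the sample means, which is of order $K/n$. Both hypotheses then hold in probability. The shadow test is thus valid at every sample size and asymptotically equivalent to the stratified $t$-test, even for $n=2$. By contrast, the bonuses shift $\sum_k\widetilde\mu_k$ by $\sum_k\bar y_k/(n+1)$. For means bounded away from $1$, this shift is negligible against $\hat s$ only if $K=o(n)$.

Part (b) covers fixed-design linear models. Let $X_i\in[0,1]$ be independent with $\bE X_i=\langle a_i,\vartheta\rangle$, and let $\sum_ic_iX_i$ be the least-squares estimate of a contrast. The variables $Y_i=(c_i)_+-c_iX_i$ are nonnegative. Their mean vector lies in the span $V$ of the vectors $(1)_i$, $((c_i)_+)_i$ and $(c_ia_{ij})_i$. Theorem~\ref{th:shadow} gives a valid test of the contrast under arbitrary heteroskedasticity. Under (b), it agrees asymptotically with a $t$-test whose variance estimate $\|e\|^2$ is a sum of squared weighted residuals, as in \citet{white}.

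\paragraph{Light-tailed distributions}
In the balanced example, replace boundedness by $\sup_k\bE e^{c|X_{k,1}|}<\infty$ for an unknown $c>0$, and choose $B_k=(\log N)^2$. The test is valid for the sum of the clipped means, which is within $O(Ke^{-c(\log N)^2})$ of the true sum. With probability tending to one, no reward is clipped and all shortfalls are $O((\log N)^2)$. The hypotheses of (a) therefore still hold in probability, and no tail parameter is needed.

\section{Application to a multi-site farming problem}\label{sec:app}

As a variant of the crop example of \citet{baudry}, suppose that each season one management option $a$ is applied at $K$ sites. Site $k$ returns an observed yield in $[0,1]$, drawn independently from a law depending on $(a,k)$. The reward is the total yield. DS draws an index for each pair $(a,k)$, with bonus $1$, and plays the option with the largest sum.

This is a combinatorial semi-bandit with disjoint actions. On such problems, Thompson Sampling with uniform priors can have regret exponential in $K$ \citep{zhang}. Lemma~\ref{lem:bcp} rules this out for DS, with no deletion.

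\begin{theorem}[Condition (C2) and regret]\label{th:regret}
Suppose each of $K$ arms has $n$ i.i.d.\ rewards in $[0,1]$, and $B_k=1$. For $0<\epsilon\le K$,
\begin{equation}\label{eq:c2}
\bE\left[\frac1{\BCP(\cX,\sum_k\mu_k-\epsilon)}-1\right]\le\frac{5K}{\epsilon}\,e^{-n\epsilon^2/(2K)} .
\end{equation}
Consequently, if option $a$ has gap $\Delta_a$ in expected total yield, the expected regret of DS satisfies
\[
\mathcal R_T\le\sum_{a:\Delta_a>0}\left(\frac{8K\log T}{\Delta_a}+\frac{112K^2}{\Delta_a^2}+10K\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. It needs no discretization of the rewards, and we have not optimized its constants.

\section{Conclusion}

Convex hypotheses on the means of independent nonnegative variables admit an explicit finite-sample test. For sums of means, this test shows that DS is calibrated on any number of arms after one deletion. It also shows that the shift caused by one bonus per arm is not needed for validity. Two questions are left open here: whether the deletion can be removed from $\BCP^-$ for every $K$, and what correction is needed when the sample sizes are chosen adaptively.

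\begin{thebibliography}{99}\small
\bibitem[Altham(1969)]{altham} P.~M.~E. Altham. Exact Bayesian analysis of a $2\times2$ contingency table, and Fisher's ``exact'' significance test. \emph{JRSS B}, 1969.
\bibitem[Baudry et~al.(2021)]{baudry} D.~Baudry, P.~Saux, O.-A. Maillard. From optimality to robustness: Dirichlet Sampling strategies in stochastic bandits. \emph{NeurIPS}, 2021.
\bibitem[Boschloo(1970)]{boschloo} R.~D. Boschloo. Raised conditional level of significance for the $2\times2$-table when testing the equality of two probabilities. \emph{Statistica Neerlandica}, 1970.
\bibitem[Cover(1991)]{cover} T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1991.
\bibitem[Fay et~al.(2015)]{fay} M.~P. Fay, M.~A. Proschan, E.~Brittain. Combining one-sample confidence procedures for inference in the two-sample case. \emph{Biometrics}, 2015.
\bibitem[Gaffke(2005)]{gaffke} N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics}, 2005.
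\bibitem[Gossner and Schlag(2013)]{gossner} O.~Gossner, K.~H. Schlag. Finite-sample exact tests for linear regressions with bounded dependent variables. \emph{Journal of Econometrics}, 2013.
\bibitem[Hannig et~al.(2016)]{hannig} J.~Hannig, H.~Iyer, R.~C.~S. Lai, T.~C.~M. Lee. Generalized fiducial inference: a review and new results. \emph{JASA}, 2016.
\bibitem[Kveton et~al.(2019)]{kveton} B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, T.~Lattimore. Garbage in, reward out: bootstrapping exploration in multi-armed bandits. \emph{ICML}, 2019.
\bibitem[Learned-Miller and Thomas(2019)]{lmt} E.~Learned-Miller, P.~S. Thomas. A new confidence interval for the mean of a bounded random variable. Preprint, 2019.
\bibitem[Ming et~al.(2026)]{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
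\bibitem[Perrault et~al.(2024)]{perrault} P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov, D.~Tiapkin, M.~Valko. A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621, 2024.
\bibitem[Riou and Honda(2020)]{riou} C.~Riou, J.~Honda. Bandit algorithms based on Thompson Sampling for bounded reward distributions. \emph{ALT}, 2020.
\bibitem[Romano and Wolf(2000)]{romano} J.~P. Romano, M.~Wolf. Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 2000.
\bibitem[Spertus et~al.(2024)]{spertus} J.~V. Spertus, M.~Sridhar, P.~B. Stark. Sequential stratified inference for the mean. Preprint, 2024.
\bibitem[Stein(1986)]{stein} C.~Stein. \emph{Approximate Computation of Expectations}. IMS, 1986.
\bibitem[Vlassis and Thomas(2026)]{vt} N.~Vlassis, P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.
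\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} I.~Waudby-Smith, A.~Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 2024.
\bibitem[White(1980)]{white} H.~White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 1980.
\bibitem[Zhang and Combes(2021)]{zhang} R.~Zhang, R.~Combes. On the suboptimality of Thompson Sampling in high dimensions. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:shadow}}\label{app:shadow}

Write $\xi=y-m^\star$ and $R=\{y:p_M(y)\le\alpha\}$. Equivalently, $y\in R$ when
\begin{equation}\label{eq:R}
(1-\alpha)I_i^-(y)\le\alpha I_i^+(y)\qquad\text{for all }i .
\end{equation}
Each $I_i^-$ is nonincreasing in $y$ and each $I_i^+$ is nondecreasing. Hence $R$ is closed under increasing any coordinate. Almost every $m\in M$ is positive. Therefore $I_i^+$ is a multi-affine polynomial that does not involve $y_i$, and $c=\int_M\prod_jm_j\,dm$ is positive.

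\paragraph{Two identities}
Let $M(u)=um^\star+(1-u)M$. A change of variables gives
\[
F_i(u;y)=\int_{M(u)}\ind(m+u\xi>0)\prod_{j\ne i}(m_j+u\xi_j)\,dm .
\]
By convexity, the sets $M(u)$ decrease with $u$, and $M(0)=M$. We use
\[
\frac{d}{du}\prod_j(m_j+u\xi_j)=\sum_i\xi_i\prod_{j\ne i}(m_j+u\xi_j).
\]
For $m\in M$, the values $u\in(0,1)$ with $m\in M(u)$ form an interval with endpoints $0$ and $u_+(m)$. On its closure, $m+u\xi\ge0$. The indicator equals one almost everywhere in this range, so Fubini's theorem gives
\begin{equation}\label{eq:plus}
\sum_i\xi_iI_i^+(y)=\int_M\prod_j\big(m_j+u_+(m)\xi_j\big)\,dm-c\ \ge\ -c .
\end{equation}
For $u<0$, we restrict the integral from $M(u)$ to $M$ and define
\[
J_i(y)=\int_{-\infty}^0\int_M\ind(m+u\xi>0)\prod_{j\ne i}(m_j+u\xi_j)\,dm\,du\ \le\ I_i^-(y).
\]
The function $J_i$ is nonincreasing in $y_i$. If $y\in R$, all the $J_i(y)$ are finite, so $\xi$ has a positive coordinate. For each $m>0$, the range of $u$ is then a bounded interval, and $\prod_j(m_j+u\xi_j)$ vanishes at its left endpoint. Thus
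\begin{equation}\label{eq:minus}
\sum_i\xi_iJ_i(y)=c\qquad\text{for }y\in R .
\end{equation}

\paragraph{A pointwise bound}
Let $y^i$ be $y$ with its $i$th coordinate replaced by $m_i^\star$, and set
\[
h_i=\begin{cases}(1-\alpha)J_i(y^i)&\text{if }y^i\in R,\\ \alpha I_i^+(y)&\text{if }y^i\notin R.\end{cases}
\]
Then $h_i$ does not depend on $y_i$, and $0\le h_i\le\alpha I_i^+$ by \eqref{eq:R}. There are four cases.
\begin{itemize}
\item If $y\in R$ and $y^i\in R$, monotonicity of $J_i$ gives $\xi_ih_i\ge(1-\alpha)\xi_iJ_i(y)$.
\item If $y\in R$ and $y^i\notin R$, then $\xi_i>0$, and \eqref{eq:R} gives the same inequality.
\item If $y\notin R$ and $y^i\in R$, then $\xi_i<0$, so $\xi_ih_i\ge\alpha\xi_iI_i^+$.
\item If $y\notin R$ and $y^i\notin R$, then $\xi_ih_i=\alpha\xi_iI_i^+$.
\end{itemize}
Summing over $i$ and using \eqref{eq:plus} and \eqref{eq:minus}, we obtain for every $y$
\[
c\,\big(\ind(y\in R)-\alpha\big)\le\sum_i(y_i-m_i^\star)h_i .
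\]
Evaluate this at $Y$. By independence, $I_i^+(Y)$ is integrable, and so is $h_i$. Each term on the right then has expectation $(\bE Y_i-m_i^\star)\,\bE h_i\le0$. Hence $\bP(Y\in R)\le\alpha$. \qed

\section{Technical results on the boundary crossing probability}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:form}}

We first treat a more general case. Let $M=\{m\in V:m\ge0,\ \ell(m)=t\}$, where $V$ is a subspace and $\ell$ is a linear form that is positive on its nonzero nonnegative vectors. Introduce $s>0$ and substitute $z=s(1-u)m$, $\lambda=su$. Then $z+\lambda y=sx$ and $\ell(z)+\lambda t=st$. The Jacobian is a constant times $s^{d+1}(1-u)^d$. Integrating out $s$ gives
\begin{equation}\label{eq:cone}
I_i^\pm=C\iint e^{-\ell(z)-\lambda t}\prod_{j\ne i}(z_j+\lambda y_j)\,dz\,d\lambda ,
\end{equation}
where $C>0$ depends neither on $i$ nor on the sign. The domain is
\[
z\in V,\qquad z>0,\qquad z+\lambda y>0,\qquad \ell(z)+\lambda t>0,\qquad \pm\lambda>0 .
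\]

For $M_t$, the vector $z$ takes one value $z_k$ on each arm, and $\ell(z)=\sum_kz_k$. If $t<\sum_ky_k^{\max}$, the constraint $\ell(z)+\lambda t>0$ follows from the others. The integral over $z$ then factorizes into $(\prod_ln_l!/n_k)\,Q_{k,i}(\lambda)$, which proves the formula.

If $t\ge\sum_ky_k^{\max}$, some point of $M_t$ dominates $y$. Taking it as $m^\star$ in Appendix~\ref{app:shadow} gives $I_i^-\ge J_i=\infty$. Moreover,
\begin{equation}\label{eq:low}
P_k(\lambda)\ge e^{\lambda y_k^{\max}},\qquad P_{k,i}(\lambda)\ge e^{\lambda y_k^{\max}}\qquad(\lambda<0),
\end{equation}
because every factor is at least $z+\lambda y_k^{\max}$. So both sides of the formula equal $1$.

Finally, omitting a larger shortfall decreases $P_{k,i}$ for $\lambda>0$ and increases it for $\lambda<0$. \qed

\subsection{Proof of Lemma~\ref{lem:bcp}}

Clipping the rewards at $B_k$ only lowers the BCP. It therefore suffices to bound $\bP(\theta\le t)$, where $\theta$ is the sum of the Dirichlet averages of the shortfalls. Discard the arms with no positive shortfall, for which $P_k=1$. The claim is trivial if $t\ge\sum_ky_k^{\max}$, so assume the contrary. Include the bonus as $y_{k,0}=0$, and sort each arm so that $y_{k,0}\le y_{k,1}\le\dots\le y_{k,n_k}$.

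\paragraph{Step 1: a change of variables}
This step is a Jacobian computation of the kind used in generalized fiducial inference \citep{hannig}. Define the surjective linear map
\[
Hw=\Big(\big(\textstyle\sum_iw_{k,i}\big)_k,\ \sum_{k,i}w_{k,i}y_{k,i}\Big)
\]
and the nonempty bounded set $\cS=\{w>0:Hw=(1,\dots,1,t)\}$.

Let $E_{k,i}$ be independent standard exponential variables. The function $\sum E_{k,i}\log w_{k,i}$ has a unique maximizer on $\cS$. By the Lagrange conditions, there is therefore a unique $(w,z,\lambda)$ with $w\in\cS$ such that
\[
E_{k,i}=w_{k,i}r_{k,i},\qquad r_{k,i}=z_k+\lambda y_{k,i}>0 .
\]
Realize the Dirichlet weights as $E_{k,i}/\sum_jE_{k,j}$. Then
\[
\theta-t=\lambda\sum_k\frac{\mathrm{Var}_{w_k}(y_k)}{\sum_iw_{k,i}r_{k,i}},
\]
so $\theta\le t$ if and only if $\lambda\le0$.

Let $D=\mathrm{diag}(w/r)$. The differential of the change of variables is
\[
dE=\mathrm{diag}(r)\,\big[dw+DH^\top d(z,\lambda)\big],\qquad dw\in\ker H .
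\]
Projecting on $\ker H$ and applying $H$ makes the bracket block triangular. The Jacobian is thus a constant times $\det(HDH^\top)\prod r_{k,i}$. Since $\sum E_{k,i}=\sum_kz_k+\lambda t$, a Schur complement shows that $(w,z,\lambda)$ has density proportional to
\begin{equation}\label{eq:density}
e^{-\sum_kz_k-\lambda t}\prod_{k,i}r_{k,i}\ \sum_k\left[\sum_{i<j}\frac{w_{k,i}w_{k,j}(y_{k,j}-y_{k,i})^2}{r_{k,i}r_{k,j}}\ \prod_{l\ne k}\sum_h\frac{w_{l,h}}{r_{l,h}}\right].
\end{equation}

\paragraph{Step 2: using the bonus}
Inside the bracket of \eqref{eq:density}, replace $r_{k,i}$ by $z_k$ and $r_{l,h}$ by $z_l$, keeping $r_{k,j}$. This increases the expression when $\lambda>0$ and decreases it when $\lambda<0$. Integrating over $z$ and $w$ shows that the density $\rho$ of $\lambda$ satisfies
\begin{equation}\label{eq:rho}
\rho(\lambda)\le C\sum_k\frac1{n_k}\sum_{j=1}^{n_k}W_{k,j}\,Q_{k,j}(\lambda)\qquad(\lambda>0),
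\end{equation}
where
\[
W_{k,j}=\sum_{i<j}(y_{k,j}-y_{k,i})^2\int_\cS w_{k,i}w_{k,j}\,dw .
\]
The reverse inequality holds for $\lambda<0$, with the same constant $C$.

\paragraph{Step 3: $W_{k,j}$ is nondecreasing in $j$}
Drop the index $k$. Fix $i<j<j'$ and put $a=y_j-y_i$, $b=y_{j'}-y_j$. It suffices to show that
\[
a\int_\cS w_iw_j\le(a+b)\int_\cS w_iw_{j'},
\]
and we may assume $a>0$. The vector with entries $(b,-a-b,a)$ at positions $(i,j,j')$ lies in $\ker H$. Parametrize a maximal segment of $\cS$ in this direction by $s\in(0,L)$. On it, $w_j=(a+b)(L-s)$, $w_{j'}\ge as$, and $w_i$ is nondecreasing. Hence
\[
a\int_0^Lw_iw_j\,ds=a(a+b)\int_0^L(L-s)w_i\,ds\le a(a+b)\int_0^Lsw_i\,ds\le(a+b)\int_0^Lw_iw_{j'}\,ds .
\]
Integrating over these segments proves the claim.

\paragraph{Step 4: conclusion}
Integration by parts in $z$ gives $n_k^{-1}\sum_jP_{k,j}\le P_k$. Equality holds for $\lambda<0$, where the boundary term vanishes. The sequence $j\mapsto Q_{k,j}(\lambda)$ is nonincreasing for $\lambda>0$ and nondecreasing for $\lambda<0$. Applying Chebyshev's sum inequality to \eqref{eq:rho} gives
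\[
\rho\le C'Q\ \text{ on }(0,\infty),\qquad \rho\ge C'Q\ \text{ on }(-\infty,0),
\]
with $C'=C\sum_{k,j}W_{k,j}/n_k>0$. Therefore $\bP(\lambda\le0)\ge\int_{-\infty}^0Q\big/\int_\R Q$. \qed

\section{Proofs of Corollary~\ref{cor:fisher} and Theorem~\ref{th:gauss}}\label{app:gauss}

\subsection{Proof of Corollary~\ref{cor:fisher}}

Use the shortfalls $1-X_{1,i}$ and $X_{2,i}$, with $t=1$. If $f_1s_2=0$, then $t\ge\sum_ky_k^{\max}$ and $p_{M_1}=1$.

Otherwise, parametrize $M_1$ by $(m,1-m)$, and put $a=(1-u)m$ and $b=a+u$. Then $(1-u)\,dm\,du=da\,db$, the domain is $(0,1)^2$, and $u<0$ means $b<a$. The product of all coordinates of $x$ is $a^{s_1}(1-a)^{s_2}b^{f_1}(1-b)^{f_2}$. Omitting a failure of arm $1$ therefore gives the ratio
\[
\bP\big(\Be(f_1,f_2+1)<\Be(s_1+1,s_2+1)\big)=\bP\big(G_{f_1}G_{s_2+1}<G_{f_2+1}G_{s_1+1}\big),
\]
where the four Gamma variables are independent with the indicated shapes. Regrouping them gives the first probability of the corollary. Omitting a success of arm $2$ gives the second. By Lemma~\ref{lem:form}, the larger of the two is $p_{M_1}$. \qed

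\subsection{Proof of Theorem~\ref{th:gauss}}

We use a standard fact. If log-concave functions on $\R^q$ converge pointwise to a positive Gaussian function, they converge in $L^1$. Indeed, their logarithms converge locally uniformly, and concavity then provides a common exponential envelope.

The $p$-value is invariant under a common rescaling of $y$ and $t$, so we normalize $\hat s=1$ in (a) and $\|e\|=1$ in (b). The hypotheses then force $\sum_k\bar y_k\to\infty$ in (a) and $\sum_iy_i\to\infty$ in (b), so $t>0$ eventually. It suffices to prove convergence of the ratio along an arbitrary sequence of omitted indices.

\paragraph{Part (a)}
By Pr\'ekopa's theorem, $Q_{k,i}$ is log-concave. We show that $Q_{k,i}(\lambda)\to e^{-\lambda\tau-\lambda^2/2}$ for fixed $\lambda$, which gives the limit $\Phi(\tau)$. Constants below may depend on $\lambda$.

Let $\varepsilon=\max_ky_k^{\max}/n_k$ and $v_k=\lambda^2\hat\sigma_k^2/(2n_k)$. Then $\sum_kv_k=\lambda^2/2$ and $v_k\le\lambda^2n_k\varepsilon^2$. Fix an arm and drop its index. For $Z\sim\mathrm{Gamma}(n+1)$, put $u_j=\lambda(y_j-\bar y)/Z$ and $U=n(n-1)/Z^2$. We have
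\[
\sum_ju_j=0,\qquad \tfrac12\sum_ju_j^2=vU,\qquad \bE U=1 .
\]
Shifting the integration variable gives
\begin{equation}\label{eq:center}
e^{-\lambda\bar y}P(\lambda)=\bE\Big[\ind(Z>\lambda\bar y)\prod_j(1+u_j)_+\Big]\in[0,1],
\end{equation}
where the upper bound is the AM--GM inequality. Expanding the logarithm when $\max_j|u_j|\le1/2$, and using the trivial bound otherwise, we get
\[
\Big|\prod_j(1+u_j)_+-e^{-vU}\Big|\le16\,vU\max_j|u_j|^{1/2}.
\]
For $n\ge2$, the moments of the Gamma law give $\bE Z^{-5/2}\le Cn^{-5/2}$ and $\bE|U-1|^{5/4}\le Cn^{-5/8}$. The first bound shows that the last display has expectation at most $Cv\sqrt\varepsilon$. The second, with a first-order expansion at $\bE U=1$, gives
\[
|\bE e^{-vU}-e^{-v}|\le v^{5/4}\,\bE|U-1|^{5/4}\le Cv\sqrt\varepsilon .
\]
Also, $\bP(Z\le\lambda\bar y)\le(3|\lambda|\bar y/n)^{n+1}$. Summing over the arms,
\begin{equation}\label{eq:sum}
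\sum_k\big|e^{-\lambda\bar y_k}P_k(\lambda)-e^{-v_k}\big|\le C\sqrt\varepsilon+\sum_k\Big(\frac{3|\lambda|\bar y_k}{n_k}\Big)^{n_k+1}\to0 .
\end{equation}

For the arm with the omitted index, take instead $Z\sim\mathrm{Gamma}(n)$ in the definitions of $u_j$ and $U$. Then $e^{-\lambda\bar y}P_{k,i}(\lambda)$ is the expectation of $\prod_{j\ne i}(1+u_j)$ on the event that $Z>\lambda\bar y$ and all $u_j>-1$. On that event the product is at most $e^{-u_i}\le e$.

With probability at least $1-e\sqrt\varepsilon$, we have $Z\ge n\sqrt\varepsilon$. For small $\varepsilon$, the event then holds and $\max_j|u_j|\le|\lambda|\sqrt\varepsilon$, so the product equals
\[
\exp\big(-vU(1+O(\sqrt\varepsilon))+O(\sqrt\varepsilon)\big).
\]
The variables $\sqrt n(U-1)$, $n\ge2$, are tight, and $v/\sqrt n\le\lambda^2\varepsilon$. Hence $vU-v\to0$ in probability, and $e^{-\lambda\bar y}P_{k,i}(\lambda)-e^{-v}\to0$ by bounded convergence. The other factors lie in $[0,1]$, so \eqref{eq:sum} gives the claimed limit of $Q_{k,i}$.

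\paragraph{Part (b)}
Pass to a subsequence on which $\dim V$ is constant. In \eqref{eq:cone}, take $\ell(z)=\sum_jz_j$ and substitute $z=\mathbf 1+\delta-\lambda\hat y$, where $\delta\in V$ has orthonormal coordinates $\beta$. Since $\sum_je_j=0$, the integrand is, up to a constant, the log-concave function
\[
\exp\Big(-\lambda\tau-\sum_j\delta_j\Big)\prod_{j\ne i}(1+\delta_j+\lambda e_j)
\]
on a convex domain.

Fix $(\beta,\lambda)$. We have $|\delta_j|\le\|\beta\|\sqrt{\Pi_{jj}}$ and $\ell(z)+\lambda t=N+O(\sqrt N)$, with $N\to\infty$. So all the constraints eventually hold. By orthogonality, $\|\delta+\lambda e\|^2=\|\beta\|^2+\lambda^2$. A second-order expansion of the logarithm gives the pointwise limit
\[
\exp\big(-\lambda\tau-\|\beta\|^2/2-\lambda^2/2\big).
\]
The fraction of its mass on $\{\lambda<0\}$ is $\Phi(\tau)$. \qed

\section{Proof of Theorem~\ref{th:regret}}\label{app:regret}

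Let $m_k=1-\mu_k$, $m=\sum_km_k$ and $t=m+\epsilon$. Put
\[
\zeta=\sum_k\bar y_k-m,\qquad v=\frac K{4n},\qquad \delta=e^{-\epsilon^2/(8v)} .
\]
By Hoeffding's lemma, $\zeta$ is sub-Gaussian with variance proxy $v$.

Theorem~3.3 of \citet{perrault} states that a Dirichlet average $\theta_k$ of $n+1$ points with empirical law $\nu_0$ satisfies
\[
\log\bE_we^{\lambda\theta_k}\le\sup_\nu\big\{\lambda\,\mathrm{mean}(\nu)-(n+1)\mathrm{KL}(\nu_0\|\nu)\big\},
\]
where $\nu$ ranges over the laws on $[0,1]$. By Pinsker's inequality, $\theta=\sum_k(1-\widetilde\mu_k)$ is therefore conditionally sub-Gaussian with proxy $v$. Its conditional mean lies in $[m+\zeta-K/(n+1),\,m+\zeta]$.

\paragraph{Condition (C2)}
Let $O=1/\BCP-1$. By \eqref{eq:low}, $\int_{-\infty}^0Q\ge1/K$, so Lemma~\ref{lem:bcp} gives $O\le K\int_0^\infty Q$. For $\lambda>0$, independence gives
\[
\bE P_k(\lambda)=\frac1{n!}\int_0^\infty e^{-z}(z+\lambda m_k)^n\,dz\le e^{\lambda m_k}.
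\]
Thus $\bE Q(\lambda)\le e^{-\lambda\epsilon}$ and $\bE O\le K/\epsilon$.

On $\{\zeta\le\epsilon/2\}$, we have $1-\BCP\le\delta$, and hence $O\le\delta(1+O)$.

For the complementary event, \eqref{eq:center} gives $Q(\lambda)\le e^{\lambda(\zeta-\epsilon)}$. For $0<\lambda\le\lambda_0=\epsilon/(2v)$, it follows that
\[
\bE\big[Q(\lambda)\ind(\zeta>\epsilon/2)\big]\le e^{-\lambda\epsilon/2}\,\bE e^{\lambda_0(\zeta-\epsilon/2)}\le\delta e^{-\lambda\epsilon/2}.
\]
For $\lambda>\lambda_0$ we use $\bE Q(\lambda)\le e^{-\lambda\epsilon}$. Altogether,
\[
\bE O\le\delta\Big(1+\frac K\epsilon\Big)+\frac K\epsilon(2\delta+\delta^4)\le\frac{5K\delta}\epsilon ,
\]
which is \eqref{eq:c2}.

\paragraph{Regret}
Let option $1$ be optimal, with value $\mu^\star$, and fix an option $a$ with gap $\Delta\in(0,K]$. Let $q_{a,n}$ be its BCP after $n$ pulls at the threshold $\mu^\star-\Delta/2$, and define $q_{1,n}$ likewise. Theorem~1 of \citet{kveton} bounds the expected number of pulls of $a$ by
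\[
\sum_{n=0}^{T-1}\bE\big[1/q_{1,n}-1\big]+\sum_{n=0}^{T-1}\bP(q_{a,n}>1/T)+1 .
\]
Since $q_{1,0}=1$, inequality \eqref{eq:c2} bounds the first sum by $80K^2/\Delta^3$.

For the second sum, let $n\ge\max(8K\log T/\Delta^2,\,8K/\Delta)$. Suppose the empirical total yield of $a$ exceeds its expectation by at most $\Delta/8$. Then the mean of its index is at least $\Delta/4$ below the threshold, and $q_{a,n}\le e^{-n\Delta^2/(8K)}\le1/T$. The supposition fails with probability at most $e^{-n\Delta^2/(32K)}$. The second sum is therefore at most
\[
\frac{8K\log T}{\Delta^2}+\frac{8K}\Delta+1+\frac{32K}{\Delta^2}.
\]
Multiplying by $\Delta$, using $\Delta\le K$, and summing over $a$ proves the theorem. \qed

\end{document}
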